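# Iterated Logarithms in Exponential Bounds for Vapnik-Červonenkis Classes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a countable class of sets, let $\tau(M)$ be the least factor such that the empirical process exceeds $M$ in absolute value with probability at most $\tau(M)e^{-2M^2}$, for every law and every sample size. Smith showed that no single constant serves for all classes of index 1, and Talagrand showed that the order $M^{2d-1}$ suffices at index $d$. We find the largest possible $\tau$, within constants depending only on $d$, among classes of index $d$ and Littlestone dimension $L$. It is $M^{2d-1}$ divided by a product of $d$ iterated logarithms, whose depths are as equal as possible and add up to $L$. Products of trees attain this order. At index 1 these examples give every unbounded rate: $\tau$ is either bounded or has exactly one of the orders $M/\log M,\ M/\log\log M,\ \ldots,\ M$.

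*Keywords and phrases.* Empirical process, exponential bound, Vapnik-Červonenkis class, Littlestone dimension, tree, iterated logarithm.

*AMS subject classifications.* Primary 60E15; secondary 60F10, 60G15, 68Q32.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations with law $P$ on a measurable space $X$. Write $P_n$ for the empirical measure and $\nu_n=n^{1/2}(P_n-P)$. All classes of sets in this paper are countable and have measurable members. For such a class put $D_n(\mathscr C)=\sup_{C\in\mathscr C}|\nu_n(C)|$ and

$$\tau_{\mathscr C}(M)=e^{2M^2}\sup_{n,P}\Pr\{D_n(\mathscr C)>M\},\qquad M\ge1. \tag{1.1}$$

Thus $\tau_{\mathscr C}$ is the best factor in a distribution-free bound with exponent $2M^2$. The law and the sample size in (1.1) may depend on $M$.

For half-lines, and hence for any class linearly ordered by inclusion, $\tau_{\mathscr C}$ is bounded (Dvoretzky, Kiefer and Wolfowitz, 1956). In fact it is at most 2 (Massart, 1990).

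The general theory goes back to Vapnik and Červonenkis (1971). The *index* $S(\mathscr C)$ is the largest size of a set shattered by $\mathscr C$. Devroye (1982) obtained the exponent $2M^2$ with a factor depending on $n$, and Alexander (1984) obtained $(2-\varepsilon)M^2$ with a factor free of $n$. Smith (1987) showed that no single constant factor serves for all classes of index 1. Her example is a tree with a trunk and $k-1$ branches, whose limiting one-sided tail is asymptotic to $(k-1)e^{-2M^2}$. Talagrand (1994) then proved

$$\tau_{\mathscr C}(M)\le K_dM^{2d-1}\qquad\text{if } S(\mathscr C)\le d. \tag{1.2}$$

How large can the effect found by Smith be in a class of given complexity, and which rates can occur?

The answer involves the dimension $\operatorname{Ld}$ of Littlestone (1988). The empty class has dimension $-1$, and every other class has dimension at least 0. We have $\operatorname{Ld}(\mathscr C)\ge k+1$ if, for some point $x$, the members containing $x$ and the members omitting $x$ both form classes of dimension at least $k$. Always $S(\mathscr C)\le\operatorname{Ld}(\mathscr C)$. This dimension governs sequential prediction and uniform convergence under adversarial sampling (Alon et al., 2021). We find that it also controls the tails for independent observations.

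For $x\ge1$ let $\log^{(0)}x=x$, $\log^{(h+1)}x=\max(1,\ln\log^{(h)}x)$ and $\log^{(\infty)}x=1$. For integers $1\le d\le L$ put

$$\Lambda_{d,L}(x)=\prod_{k=L-d+1}^{L}\log^{(\lceil k/d\rceil)}x,\qquad \Lambda_{d,\infty}(x)=1 .$$

We write $\asymp$ for equality within constant factors for all $M\ge1$. We shall prove:

(1.3) *For $1\le d\le L\le\infty$, with constants depending only on $d$,*

$$\sup\{\tau_{\mathscr C}(M):S(\mathscr C)\le d,\ \operatorname{Ld}(\mathscr C)\le L\}\asymp \frac{M^{2d-1}}{\Lambda_{d,L}(M)},$$

*and one class attains this order for all $M$.*

(1.4) *If $S(\mathscr C)=1$ and $\tau_{\mathscr C}$ is unbounded, then $\tau_{\mathscr C}(M)\asymp M/\log^{(h)}M$ for exactly one $h\in\{1,2,\ldots,\infty\}$, with constants depending on $\mathscr C$. Every such $h$ occurs.*

For instance, $d=2$ and $L=3$ give the order $M^3/(\log M\,\log\log M)$. By (1.3), Talagrand's bound can be improved by an unbounded factor for every class of finite Littlestone dimension. Our examples of index 1 all have growth function $m+1$ and worst-case packing numbers of order $1/\varepsilon$, so bounds based on these quantities cannot tell them apart. We do not seek numerically useful constants.

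For $L=\infty$ the upper bound is Talagrand's. For $d=1$, the lower bounds $M$ and $M/\log M$ come from letting the number of branches in Smith's example grow with $M$, and we claim no novelty for them. (See also the later paper of Smith and Dudley (1992), which we have not been able to consult.) Products of classes of index 1 are familiar extremal examples; Hanneke and Shaeiri (2026) use them for a counting problem.

Section 2 gives the examples, Sections 3 and 4 the matching upper bound, and Section 5 the classification (1.4). Throughout,

$$N=M^2,\qquad \rho(A,B)=P(A\,\Delta\,B).$$

Unless otherwise stated, $K$ denotes a constant depending only on $d$, which may change from line to line. Induction gives $\log^{(h)}M\le\log^{(h)}N\le2\log^{(h)}M$ for $h\ge1$, so $\Lambda_{d,L}(M)$ and $\Lambda_{d,L}(N)$ are interchangeable.

## 2. A Lower Bound from Products of Trees

Let $W_h$ be the set of nonempty finite words of length at most $h$ in the letters $1,2,\ldots$. For a word $w$, let $[w]$ be the set of its nonempty initial segments. Let $h_1,\ldots,h_d$ be the numbers $\lceil k/d\rceil$, $L-d<k\le L$; their sum is $L$. If $L=\infty$, take every $h_i=\infty$.

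Let $X$ be the disjoint union of $W_{h_1},\ldots,W_{h_d}$ and two further points $x_+,x_-$. With $A_0=\{x_+\}$, let $\mathscr C_{d,L}$ consist of the sets

$$A_0\,\Delta\,([w_1]\cup\cdots\cup[w_d]), \tag{2.1}$$

where each $w_i$ is empty or belongs to the $i$th tree $W_{h_i}$. The point $x_+$ plays the part of Smith's trunk.

**Remark 2.1.** We have $S(\mathscr C_{d,L})=d$. Neither $x_+$ nor $x_-$ is shattered. Two words of one tree are not shattered, since either they never occur together or one never occurs without the other. A set consisting of a one-letter word from each tree is shattered.

Also $\operatorname{Ld}(\mathscr C_{d,L})=L$. A class of dimension at least $k$ has a member containing $k$ points that are not common to all members, so the dimension is at most $L$. Conversely, the point $w1$ separates the words extending $w1$ from those extending $w2$, and this splitting can be repeated $h_i$ times in the $i$th tree.

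**Lemma 2.2.** *Let $M\ge4$ and let $\mathscr F$ be a finite nonempty class. Suppose that, for some $P$ and all $A\in\mathscr F$,*

$$|P(A)-\tfrac12|\le 1/M,\qquad \sum_{B\in\mathscr F}e^{-2N\rho(A,B)}\le\Gamma .$$

*Then $\tau_{\mathscr F}(M)\ge c|\mathscr F|/(\Gamma M)$, where $c>0$ is an absolute constant.*

*Proof.* Let $G_P$ be the centered Gaussian process with covariance $P(A\cap B)-P(A)P(B)$. The variance of $G_P(A)$ lies between $(1-4/N)/4$ and $1/4$. Mills' ratio therefore gives

$$\Pr\{G_P(A)>M\}\ge c_1M^{-1}e^{-2N}$$

with $c_1>0$ absolute. The variance of $(G_P(A)+G_P(B))/2$ is at most $\frac14\int(1_A+1_B-1)^2dP=(1-\rho(A,B))/4$. Hence

$$\Pr\{G_P(A)>M,\ G_P(B)>M\}\le M^{-1}e^{-2N-2N\rho(A,B)} .$$

If $V$ counts the $A\in\mathscr F$ with $G_P(A)>M$, then

$$\Pr\{V>0\}\ge\frac{(EV)^2}{EV^2}\ge \frac{c_1^2|\mathscr F|}{\Gamma M}e^{-2N}.$$

Let $n\to\infty$ and apply the finite-dimensional central limit theorem. □

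**Theorem 2.3.** *For $1\le d\le L\le\infty$ and $M\ge1$,*

$$\tau_{\mathscr C_{d,L}}(M)\ge K^{-1}M^{2d-1}/\Lambda_{d,L}(M).$$

*Proof.* A single set of probability $1/2$ deals with any bounded range of $M$. We may thus take $M$ large in terms of $d$.

Put $a_j=\log^{(j)}N$, and let $g^*\ge1$ be the last $j$ with $a_j\ge2$. Then $a_{g^*}<e^2$, and $a_{j-1}=e^{a_j}\ge2a_j$ for $1\le j\le g^*$. In particular

$$\sum_{j=0}^{g^*}a_j^{-1}\le1,\qquad \sum_{j=1}^{g^*}a_j\le2\ln N. \tag{2.2}$$

Consider the $i$th tree and let $g=\min(h_i,g^*)$, so that $a_g\le e^2\log^{(h_i)}N$. Let $B_0=1$. Let $B_j$ be the largest power of 2 not exceeding

$$\frac{N}{4d\,a_j^2}\quad(1\le j<g),\qquad\qquad \frac{N}{4d\,a_g}\quad(j=g).$$

Each $B_j/B_{j-1}$ is a positive integer. Retain the words of length at most $g$ whose $j$th letter is at most $B_j/B_{j-1}$ for every $j$. There are $B_j$ retained words of length $j$. Give each of them mass $a_j/N$, and give all other words mass zero.

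By (2.2), each tree has mass at most $1/(2d)$. We can therefore divide the remaining mass between $x_+$ and $x_-$ so that $P(A_0)=1/2$.

Let $\mathscr F$ consist of the sets (2.1) in which every $w_i$ is a retained word of maximal length. Their probabilities differ from $1/2$ by at most $2d(\ln N)/N\le1/M$, and

$$|\mathscr F|\ge (8de^2)^{-d}N^d/\Lambda_{d,L}(N).$$

Fix a retained word $w$ of length $g$ in one tree. At most $B_g/B_{j-1}\le2a_{j-1}^2$ such words $w'$ first differ from $w$ in the $j$th letter. For these, $\rho([w],[w'])\ge2a_j/N$. Since $e^{-4a_j}=a_{j-1}^{-4}$,

$$\sum_{w'}e^{-2N\rho([w],[w'])}\le1+2\sum_{j=1}^g a_{j-1}^{-2}\le3 .$$

The sum in Lemma 2.2 is a product of $d$ such sums. The lemma applies with $\Gamma=3^d$. □

**Remark 2.4.** For a given $M$ the proof uses finitely many words. It applies without change to any $A_0$ that contains $x_+$ and omits $x_-$.

## 3. Sets Near a Given Family

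We turn to upper bounds. Fix $n$, $P$, $M$ and a class with $S(\mathscr C)\le d$. By monotone convergence we may take $\mathscr C$ finite. Keeping one point from each nonnull atom of the algebra it generates, we may also take $X$ finite, with every point of positive mass. Neither dimension increases. For $\mathscr D\subset\mathscr C$ put

$$\mu(\mathscr D)=Me^{2N}\Pr\{D_n(\mathscr D)>M\}.$$

This set function is subadditive.

**Remark 3.1.** Suppose a random subclass $\mathscr D'\subset\mathscr D$, independent of the observations, contains each member of $\mathscr D$ with probability at least $\alpha$. Then $\mu(\mathscr D)\le\alpha^{-1}\mu(\mathscr D')$ for some realization of $\mathscr D'$. To see this, select a set with $|\nu_n(C)|>M$ whenever there is one, and apply Fubini's theorem.

Besides Bernstein's inequality, we use the following published facts.

(a) A class of index at most $d$ has at most $(m+1)^d$ traces on $m$ points (Sauer, 1972).

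(b) For $0<\varepsilon\le1$, its $\varepsilon$-separated subsets in the metric $\rho$ have at most $K\varepsilon^{-d}$ members (Haussler, 1995).

(c) Let $\hat p$ be the proportion of successes in $n$ draws, with or without replacement, with success probability $p$. The probability that $\hat p\ge p+u$, for $u>0$, or that $\hat p\le p+u$, for $u<0$, is at most $e^{-nI(p+u,p)}$. Here $I$ is the Bernoulli relative entropy. Also $Ee^{\theta n(\hat p-p)}\le e^{n\theta^2/8}$ (Hoeffding, 1963).

(d) Let $k(D)$ count how many of $m$ independent observations with law $Q$ fall in $D$. If a class has at most $s$ traces on any $2m$ points, then with probability at least $1-4se^{-y/4}$ all its members satisfy $k(D)\le mQ(D)+\sqrt{y\,k(D)}$ (see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

**Lemma 3.2.** *Let $P(A)=\frac12+\beta$ and $t>0$. Then*

$$\Pr\{|\nu_n(A)|\ge t\}\le2\exp\Big(-2t^2-\max\Big(2\beta^2t^2,\frac{t^4}{3n}\Big)\Big), \tag{3.1}$$

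*and the same bound holds for sampling without replacement. For independent observations and $|\beta|\le1/4$,*

$$\Pr\{|\nu_n(A)|\ge t\}\le Kt^{-1}e^{-2t^2}. \tag{3.2}$$

*Proof.* Let $p=P(A)$; we may assume $0<p<1$. Taylor's formula and the inequality $(1/4-z^2)^{-1}\ge4+16z^2$ give, for $0\le p+u\le1$,

$$I(p+u,p)\ge u^2\int_0^1(1-y)\big(4+16(\beta+yu)^2\big)dy=2u^2+8u^2\Big(\beta^2+\frac{2\beta u}3+\frac{u^2}6\Big).$$

The last bracket is at least $\beta^2/3$ and at least $u^2/18$. Now (c) gives (3.1).

For (3.2) we may assume $t\le\sqrt n$. Put $\theta=4t/\sqrt n\le4$. Tilting the law of $nP_n(A)$ by $e^{\theta j}$ gives a binomial law whose parameter is bounded away from 0 and 1. Its atoms are at most $K/\sqrt n$. By (c),

$$\Pr\{nP_n(A)=j\}\le Kn^{-1/2}e^{n\theta^2/8-\theta(j-np)} .$$

Sum this geometric series over $j\ge np+t\sqrt n$, and repeat for $A^c$. □

Call a set $C$ *central* if $|P(C)-\frac12|\le M^{-1/8}$. For large $M$, (3.2) gives $\mu(\{C\})\le K$ for every central $C$.

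The next proof follows Talagrand (1994) in partitioning the class and conditioning on one set for each piece. We give the pieces weights, which lets us use an arbitrary family of centers.

**Proposition 3.3.** *Put $\eta=1/(4d)$. There are constants $M_0$ and $K_0\ge1$, depending only on $d$, such that the following hold for $M\ge M_0$.*

*(i) The class $\mathscr D$ of noncentral members of $\mathscr C$ satisfies $\mu(\mathscr D)\le K$.*

*(ii) Let $1\le r\le M$ and $H\ge1$, and let $\mathscr H$ be any family of at most $H$ subsets of $X$. If every member of $\mathscr D\subset\mathscr C$ is central and within distance $r/N$ of a member of $\mathscr H$, then*

$$\mu(\mathscr D)\le Ke^{K_0r}H^{1-\eta}N^{d\eta}.$$

*Proof.* The argument has four stages.

*Small samples.* Suppose $n\le M^3$. We show that $\mu(\mathscr C)\le K$, which implies both assertions. Since $D_n\le\sqrt n$, we may assume $n\ge N$.

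As in Devroye (1982), draw $n^2$ further observations. Let $P'$ be their empirical measure and $\bar P$ that of the pooled sample. If $|\nu_n(C)|>M$, then with conditional probability at least $3/4$ we have $|P'(C)-P(C)|\le1/n$, by Chebyshev's inequality. Since $|\bar P(C)-P'(C)|\le1/n$, we then have

$$\sqrt n\,|P_n(C)-\bar P(C)|>M-2/M .$$

Given the pooled sample without its order, the first $n$ observations are drawn from it without replacement. For $M\ge4$, (a) and (3.1) yield

$$\Pr\{D_n(\mathscr C)>M\}\le KM^{6d}e^{-2N-M/6},$$

as required. From now on $n>M^3$.

*Chaining.* Let $\varepsilon_j=2^{-j}/N$, and let $J$ be the first index with $\varepsilon_J\le1/(4n)$. Then $J\le K\ln n$. By (b) there are $\varepsilon_j$-nets $\mathscr N_j\subset\mathscr C$ with $|\mathscr N_j|\le K2^{jd}N^d$.

Let $\pi_JC$ be a point of $\mathscr N_J$ nearest to $C$. For $j<J$ let $\pi_jC$ be a point of $\mathscr N_j$ nearest to $\pi_{j+1}C$, with ties broken by a fixed ordering. Then $\pi_jC$ determines $\pi_0C,\ldots,\pi_{j-1}C$, and $\rho(C,\pi_0C)\le2/N$. For nonempty $U\subset\pi_0(\mathscr C)$ define

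$$w(U)=\sum_{j=0}^J2^{-j(d+1)}\,\big|\{\pi_jC:\pi_0C\in U\}\big| .$$

This weight is additive over disjoint sets $U$, and $1\le w(U)\le KN^d$.

Suppose all members of $U$ are within $3r/N$ of a set $A$, and write $w=w(U)$. Let $Y_1,\ldots,Y_m$, $m\le n$, be independent with a common law $Q\le4P$. Put

$$\xi(C)=n^{-1/2}\sum_{i\le m}\big(1_C(Y_i)-Q(C)\big),\qquad Z=\max_{\pi_0C\in U}|\xi(C)-\xi(A)| .$$

We claim that for $x\ge0$, with probability at least $1-Ke^{-x}$,

$$MZ\le K\sqrt{r(1+x+\ln w)}+K(1+x)M^{-1/3}. \tag{3.3}$$

Join $A$ to $C$ through $\pi_0C,\ldots,\pi_JC$. At most $w2^{j(d+1)}$ links end at level $j$, and each has length at most $3r2^{-j}/N$. Put $y_j=x+\ln w+(d+2)j$. By Bernstein's inequality, the increment of $\xi$ along such a link exceeds

$$K\big(M^{-1}\sqrt{r2^{-j}y_j}+y_j/\sqrt n\big)$$

in absolute value with probability at most $2e^{-y_j}$. These probabilities total at most $Ke^{-x}$.

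For the last link, $mQ(C\,\Delta\,\pi_JC)\le1$. Symmetric differences of members of $\mathscr C$ have at most $(2n+1)^{2d}$ traces on $2m$ points. By (d), except with probability $4e^{-x}$, every $C\,\Delta\,\pi_JC$ contains at most $K(x+\ln n)$ observations. The last increment is then at most $K(x+\ln n)/\sqrt n$.

Add the increments. Since $\ln w\le K\ln n$, the terms with denominator $\sqrt n$ total at most $K(1+x)(\ln n)^2/\sqrt n$. For $n>M^3$ we have $M(\ln n)^2/\sqrt n\le KM^{-1/3}$. This proves (3.3).

By the arithmetic-geometric mean inequality, if $M_0$ and $K_0$ are large enough then 16 times the right side of (3.3) is at most $x+\eta\ln w+K_0r$. Hence

$$\Pr\{Z>z\}\le Kw^\eta e^{K_0r-16Mz},\qquad z\ge0. \tag{3.4}$$

*Noncentral sets.* Let $A=\pi_0C$ with $C$ noncentral, so that $|P(A)-\frac12|\ge M^{-1/8}/2$. Use (3.3) with $U=\{A\}$, $r=1$, $Q=P$, $m=n$ and $x=3N$. It gives $Z\le KM^{2/3}$ except with probability $Ke^{-3N}$. By (3.1),

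$$\Pr\{|\nu_n(A)|>M-KM^{2/3}\}\le2\exp\big(-2N-\tfrac12M^{7/4}+KM^{5/3}\big).$$

Summing over at most $KN^d$ sets $A$ proves (i).

*Central sets.* For each member of $\pi_0(\mathscr D)$, choose a preimage in $\mathscr D$ and an $A\in\mathscr H$ within $r/N$ of that preimage. This partitions $\pi_0(\mathscr D)$ into at most $H$ nonempty sets $U_A$. The members of $U_A$ are within $3r/N$ of $A$, and $1/4\le P(A)\le3/4$ if $M_0$ is large.

Fix $A$ and condition on the variables $1_A(X_i)$. The observations in $A$ and those in $A^c$ give processes $\xi_1,\xi_2$ of the above kind, with laws $P(\cdot|A)$ and $P(\cdot|A^c)$. Both vanish at $A$, and

$$\nu_n(C)=\xi_1(C)+\xi_2(C)+\big(P(C|A)-P(C|A^c)\big)\nu_n(A).$$

Thus $D_n(\pi_0^{-1}U_A)\le|\nu_n(A)|+Z_1+Z_2$, where $Z_1,Z_2$ are the corresponding maxima. By (3.4), the conditional probability that $Z_1+Z_2>z$ is at most $Re^{-8Mz}$, where $R=Kw(U_A)^\eta e^{K_0r}\ge1$. Therefore

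$$
\begin{aligned}
\Pr\{D_n(\pi_0^{-1}U_A)>M\}&\le R\,E\min\big(1,e^{-8M(M-|\nu_n(A)|)}\big)\\
&=R\int_0^\infty8Me^{-8Mz}\Pr\{|\nu_n(A)|\ge M-z\}\,dz .
\end{aligned}
$$

For $z\le M/2$, (3.2) bounds the last probability by $KM^{-1}e^{-2N+4Mz}$. The range $z>M/2$ contributes at most $e^{-4N}$ to the integral. So $\mu(\pi_0^{-1}U_A)\le KR$. Finally, Hölder's inequality gives $\sum_Aw(U_A)^\eta\le H^{1-\eta}(KN^d)^\eta$, which proves (ii). □

## 4. An Upper Bound when $\operatorname{Ld}(\mathscr C)\le L$

Our centers will be the guesses of Littlestone's prediction rule. We describe a guess by the times of the preceding mistakes, as do Ben-David, Pál and Shalev-Shwartz (2009). We accept a guess that survives a long random test, as does Angluin (1988). To count the guesses we need a form of Sauer's induction in which each mistake has its own deadline.

A *predictor* assigns to every finite binary string a guess for the next bit. Given the predictor, the first $t$ bits of a string are determined by the times of the mistakes up to time $t$.

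**Lemma 4.1.** *Fix a predictor and positive integers $n_1,\ldots,n_k$. Let $\mathscr W$ be a set of binary strings of equal length that shatters no $d+1$ coordinates. Count the tuples $(t_1,\ldots,t_k)$ with $t_j\le n_j$ for all $j$ that occur as the first $k$ mistake times of a member of $\mathscr W$. Their number is at most*

$$\sum_{I\subset\{1,\ldots,k\},\ |I|\le d}\ \prod_{j\in I}n_j .$$

*Proof.* Let $F(k,d)$ be the largest possible count, over strings of all lengths. Then $F(0,d)\le1$, and we put $F(k,-1)=0$.

For each initial part $(t_1,\ldots,t_{k-1})$, set aside the counted tuple with the largest $t_k$. At most $F(k-1,d)$ tuples are set aside.

Take any other tuple, with $t_k=t$, and a string producing it. Another string of $\mathscr W$ has the same first $k-1$ mistakes and a later $k$th mistake. The two agree before time $t$ and differ at time $t$. Their common initial part has mistake times $t_1,\ldots,t_{k-1}$ and belongs to

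$$\mathscr W_t=\{\omega\in\{0,1\}^{t-1}:\ \omega0\text{ and }\omega1\text{ both extend to members of }\mathscr W\}.$$

If $\mathscr W_t$ shatters a set of coordinates, then $\mathscr W$ shatters that set together with $t$. So $\mathscr W_t$ shatters no $d$ coordinates, and it is empty if $d=0$. Hence

$$F(k,d)\le F(k-1,d)+n_kF(k-1,d-1),$$

and the lemma follows by induction on $k$. □

**Theorem 4.2.** *Let $1\le d\le L\le\infty$. If $S(\mathscr C)\le d$ and $\operatorname{Ld}(\mathscr C)\le L$, then for $M\ge1$,*

$$\tau_{\mathscr C}(M)\le KM^{2d-1}/\Lambda_{d,L}(M).$$

*Proof.* We may assume $M\ge M_0$ and make the reductions of Section 3. We must show that $\mu(\mathscr C)\le KN^d/\Lambda_{d,L}(N)$. By Proposition 3.3(i), we may suppose that all members of $\mathscr C$ are central. Put

$$\ell_k=\log^{(\lceil k/d\rceil)}N\quad(k>-d),\qquad \Lambda_k=\ell_{k-d+1}\cdots\ell_k\quad(k\ge0),\qquad r_k=\frac{\ell_k}{64K_0}.$$

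These sequences are nonincreasing, and $\ell_k=N$ for $k\le0$.

If $L=\infty$ or $r_L<1$, then $\Lambda_{d,L}(N)\le K$. In this case apply Proposition 3.3(ii) with $r=1$ and a $1/N$-net of size $KN^d$.

Assume henceforth that $L<\infty$ and $r_L\ge1$. Then $1\le r_k\le M$ and $\ell_{k-d}=e^{\ell_k}$ for $1\le k\le L$. It follows that

$$\ell_i\ge2^{\lfloor(j-i)/d\rfloor}\ell_j\qquad(1\le i\le j\le L). \tag{4.1}$$

*Choosing the centers.* For a nonempty $\mathscr V\subset\mathscr C$ let

$$A(\mathscr V)=\{x:\operatorname{Ld}\{C\in\mathscr V:x\in C\}=\operatorname{Ld}(\mathscr V)\}.$$

Suppose $C\in\mathscr V$ and $x\in C\,\Delta\,A(\mathscr V)$. By the definition of $\operatorname{Ld}$, the members of $\mathscr V$ that agree with $C$ at $x$ form a class of smaller dimension.

Let $y_1,y_2,\ldots$ be an auxiliary independent sample from $P$. Given $C\in\mathscr C$, start with $\mathscr V_0=\mathscr C$ and $t_0=0$. Let $t_{k+1}$ be the first $t>t_k$ with $y_t\in C\,\Delta\,A(\mathscr V_k)$. If there is none, put $t_{k+1}=\infty$ and stop. Otherwise let $\mathscr V_{k+1}$ consist of the members of $\mathscr V_k$ that agree with $C$ at $y_{t_{k+1}}$.

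For a fixed auxiliary sample this defines a predictor for the strings $(1_C(y_t))_t$. The guess $A(\mathscr V_k)$ is determined by $(t_1,\ldots,t_k)$. If stage $L$ is reached, then $\mathscr V_L=\{C\}$ and $A(\mathscr V_L)=C$.

Put $q_k=L-k+2$ and, for $1\le k\le L$,

$$m_k=\lceil q_kN/r_k\rceil,\qquad n_k=m_1+\cdots+m_k .$$

Let $\kappa=\kappa(C)$ be the first $k<L$ with $t_{k+1}-t_k>m_{k+1}$, or $\kappa=L$ if there is none. Call $C$ *good* if $\kappa=L$ or $\rho(C,A(\mathscr V_\kappa))\le r_{\kappa+1}/N$.

A guess at distance more than $r_k/N$ from $C$ survives $m_k$ fresh observations with probability at most $e^{-q_k}$. Each $C$ therefore fails to be good with probability at most $\sum_{k=1}^Le^{-q_k}<1/2$. By Remark 3.1, it suffices to bound $\mu$ of the good sets for a fixed auxiliary sample.

*Counting the centers.* Let $\mathscr D_k$ be the class of good sets with $\kappa=k$, and let $\mathscr H_k$ be the family of their guesses $A(\mathscr V_k)$. For these sets $t_j\le n_j$ for all $j\le k$.

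By (4.1) and the inequality $q_i\le(j-i+1)q_j$, we have $\sum_{i=1}^jq_i/\ell_i\le Kq_j/\ell_j$. Applying this twice gives

$$s_j:=n_1+\cdots+n_j\le Kq_jN/\ell_j .$$

The $i$th largest element of a subset of $\{1,\ldots,k\}$ is at most $k-i+1$. Lemma 4.1 therefore gives

$$|\mathscr H_k|\le(d+1)\prod_{j=\max(1,k-d+1)}^ks_j\le Kq_k^d\,N^d/\Lambda_k. \tag{4.2}$$

*Summing the bounds.* We have $\mathscr D_L=\mathscr H_L$, so (3.2) and (4.2) give $\mu(\mathscr D_L)\le KN^d/\Lambda_L$.

Let $k<L$ and write $\ell=\ell_{k+1}$. Since $\ell_{k-d+1}=e^\ell$,

$$\Lambda_k^\eta\le e^{\ell/4},\qquad \Lambda_k=\Lambda_{k+1}e^\ell/\ell\ge\Lambda_Le^\ell/\ell .$$

Proposition 3.3(ii), with $r=r_{k+1}$ and the bound (4.2), now yields

$$\mu(\mathscr D_k)\le Kq_k^d\,e^{\ell/64}N^d\Lambda_k^{\eta-1}\le Kq_k^d\,\ell e^{-\ell/2}\frac{N^d}{\Lambda_L}\le K\frac{q_k^d}{\ell_{k+1}}\cdot\frac{N^d}{\Lambda_L}.$$

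By (4.1), $\sum_{k<L}q_k^d/\ell_{k+1}\le K$, independently of $L$. Summing over $k$ completes the proof. □

Theorems 2.3 and 4.2 prove (1.3). Since the constants do not involve $L$, they also show how deep an example must be to attain Talagrand's order at a given level. Let $\log^*M$ be the least $h$ with $\log^{(h)}M=1$.

**Corollary 4.3.** *Let $M>1$ and $0<\delta\le1$. If $S(\mathscr C)\le d$ and $\tau_{\mathscr C}(M)\ge\delta M^{2d-1}$, then*

$$\operatorname{Ld}(\mathscr C)\ge d\log^*M-K(d,\delta).$$

*Conversely, some class of index $d$ and Littlestone dimension $d\log^*M$ has $\tau_{\mathscr C}(M)\ge K^{-1}M^{2d-1}$.*

*Proof.* We may assume $L=\max(d,\operatorname{Ld}(\mathscr C))$ is finite. Theorem 4.2 gives $\log^{(\lceil L/d\rceil)}M\le K/\delta$, whence $\log^*M\le\lceil L/d\rceil+\log^*(K/\delta)$. The converse follows from Theorem 2.3. □

## 5. The Possible Orders when $S(\mathscr C)=1$

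Littlestone dimension alone does not determine the order for an individual class, as the half-lines show. We now identify the order at index 1.

In a finite rooted tree, let $[v]$ be the set of nonroot vertices on the path from the root to $v$. We say that $\mathscr C$ *contains* the tree if its nonroot vertices can be identified with distinct points of $X$ so that the following holds. There are two further points $x_+,x_-$ and a set $A_0$ containing $x_+$ but not $x_-$ such that, for every nonroot $v$ with at most one child, some member of $\mathscr C$ agrees with $A_0\,\Delta\,[v]$ on all these points.

Let $T(b,h)$ be the complete $b$-ary tree of height $h$. Let $\Sigma(b)$ consist of $b$ paths of $b$ edges each, joined at the root. An *alternating sequence of length $b$* consists of distinct points $x_1,\ldots,x_b$ and sets $C_0,\ldots,C_b\in\mathscr C$ such that, on these points, $C_i$ differs from $C_{i-1}$ exactly at $x_i$, and the $x_i$ are alternately added and removed. Each of the three configurations includes those of its kind with smaller $b$.

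Put $h(\mathscr C)=\infty$ if $\mathscr C$ contains every $\Sigma(b)$ or has alternating sequences of every length. Otherwise let $h(\mathscr C)$ be the supremum of those $h\ge1$ for which $\mathscr C$ contains $T(b,h)$ for all $b$, with value 0 if there is none.

**Theorem 5.1.** *Let $S(\mathscr C)=1$ and $h=h(\mathscr C)$. If $h=0$, then $\tau_{\mathscr C}$ is bounded. If $1\le h\le\infty$, then*

$$\tau_{\mathscr C}(M)\asymp M/\log^{(h)}M,$$

*with constants depending on $\mathscr C$.*

*Proof.* Here $K$ may depend on $\mathscr C$. When $h\ge1$, some member has probability $1/2$ under a suitable law. So in both directions it is enough to consider large $M$.

*Lower bounds.* If $\mathscr C$ contains $T(b,j)$ for all $b$, Remark 2.4 gives $\tau_{\mathscr C}(M)\ge cM/\log^{(j)}M$ with $c$ absolute. (Extend each word used there to length $j$; the added vertices have mass zero.) If this holds for arbitrarily large $j$, then $\tau_{\mathscr C}(M)\ge cM$.

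If $\mathscr C$ contains every $\Sigma(b)$, take $b=\lfloor M/2\rfloor$ and give each nonroot vertex mass $1/N$. Use $x_+$ and $x_-$ to make $P(A_0)=1/2$. There are at least $b^2/2$ vertices of depth greater than $b/2$. Their sets satisfy Lemma 2.2 with

$$\Gamma=1+2\sum_{j\ge1}e^{-2j}+b^2e^{-2b}\le2 .$$

Hence $\tau_{\mathscr C}(M)\ge cM$.

If there are alternating sequences of every length, take $b=2\lceil N\rceil$ and $P$ uniform on $x_1,\ldots,x_b$. Then $|P(C_i)-\frac12|\le1/b$ and $2N\rho(C_i,C_j)\ge|i-j|/2$. Lemma 2.2 applies with $\Gamma=5$ and again gives $\tau_{\mathscr C}(M)\ge cM$.

For $h=\infty$ the upper bound is Theorem 4.2. Suppose from now on that $h<\infty$. Choose $b\ge2$ such that $\mathscr C$ contains neither $\Sigma(b)$ nor $T(b,h+1)$, and has no alternating sequence of length $b$. The reductions of Section 3 preserve these properties.

*Passing to a tree.* By Proposition 3.3(i), only central sets matter. Draw $x_+,x_-$ independently from $P$. A central set contains $x_+$ and omits $x_-$ with probability at least $3/16$. By Remark 3.1, it suffices to bound $\mu(\mathscr D)$, where $\mathscr D$ is the class of central members containing a fixed $x_+$ and omitting a fixed $x_-$.

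Each point that lies in some but not all members of $\mathscr D$ splits $\mathscr D$ into two parts. For any two such splits, one of the four intersections of their parts is empty, because the index is at most 1. We use the following theorem of Buneman (1971); see Semple and Steel (2003, Theorem 3.1.4), and compare the treelike orderings of Dudley (1984). For any such system of splits, the members of $\mathscr D$ can be placed at vertices of a finite tree $T$ so that every vertex of degree at most 2 is occupied, and the splits correspond bijectively to the edges, each split being obtained by deleting its edge.

Attach each splitting point to its edge. Crossing an edge adds or removes each point attached to it, and this defines a set $C_v$ at every vertex $v$, occupied or not. The distance $\rho(C_u,C_v)$ is the mass attached to the path from $u$ to $v$.

Suppose some edges are retained and the rest contracted. A contracted component meeting at most two retained edges contains an occupied vertex. Otherwise its $q$ vertices would all have degree at least 3, giving $3q\le2(q-1)+2$. Choose one point from each retained edge. By our choice of $b$, we conclude:

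(5.1) Neither $\Sigma(b)$ nor $T(b,h+1)$ is a contraction of $T$. Along no path of $T$ can one choose points on $b$ distinct edges that are alternately added and removed.

*The core.* Root $T$ anywhere. Let $T_0$ consist of the root and all vertices having a descendant $b-1$ levels below. This subtree has fewer than $b$ leaves. Otherwise we could retain, for each of $b$ leaves, the edge entering it and a path of $b-1$ edges below it, and obtain $\Sigma(b)$. So $T_0$ is a union of fewer than $b$ paths.

Divide one of these paths greedily into maximal runs on which $C_v$ is monotone under inclusion. Between the first vertices of two consecutive runs, some point is added and some point is removed. By (5.1) there are at most $b$ runs. Thus the sets $C_v$, $v\in T_0$, lie in at most $b^2$ chains.

*The blocks.* Contract $T_0$ to a single root. The resulting tree has height less than $b$. Give its vertices ranks as follows: every vertex has rank at least 0, and a vertex has rank at least $j+1$ if it has $b$ pairwise incomparable descendants of rank at least $j$. Ranks do not increase away from the root. The root has rank at most $h$, since otherwise retaining the edges entering the witnessing vertices would give $T(b,h+1)$.

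A *block* is a maximal connected set of vertices of equal rank. By the definition of rank, a block has fewer than $b$ leaves, and hence at most $b^2$ vertices. The *level* of a block is the number of changes of block on the way to it from the root. All levels are at most $h$.

Let $\mathscr G$ consist of the sets $C_v$ with $v$ in $T_0$ or in the block of level 0. It is a union of at most $2b^2$ chains. If $h=0$, then $\mathscr D\subset\mathscr G$, and the Dvoretzky-Kiefer-Wolfowitz inequality gives $\mu(\mathscr D)\le KM$. So $\tau_{\mathscr C}$ is bounded.

*The upper bound for $h\ge1$.* Put $\ell_k=\log^{(k)}N$ and $r_k=\ell_k/(64K_0)$. Take $M$ so large that $r_h\ge1$. Call a block of level $k\ge1$ *heavy* if the edge entering its top vertex and all edges below that vertex together carry mass more than $r_k/N$. For distinct blocks of one level these sets of edges are disjoint. If $\mathscr H_k$ is the family of sets $C_v$ in heavy blocks of level $k$, it follows that

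$$|\mathscr H_k|\le b^2N/r_k\le KN/\ell_k .$$

Follow the path from the root to a member $C$ of $\mathscr D$. Either its first nonheavy block of positive level has some level $k+1$, or there is no such block. In the first case $C$ is within $r_{k+1}/N$ of $\mathscr H_k$, or of $\mathscr G$ if $k=0$. In the second case $C$ belongs to $\mathscr G$ or to some $\mathscr H_k$. Thus $\mathscr D$ is covered by the following subclasses, which we bound using Proposition 3.3(ii) with $\eta=1/4$.

The members within $r_1/N$ of $\mathscr G$ are central, so only sets of $\mathscr G$ with probability within $2M^{-1/8}$ of $1/2$ are relevant. On a chain, $\rho(A,B)=|P(A)-P(B)|$. The relevant sets therefore have a $1/N$-net of size at most $KN^{15/16}$. With $r=r_1+1$, their contribution to $\mu(\mathscr D)$ is at most

$$KN^{1/64}(N^{15/16})^{3/4}N^{1/4}=KN^{31/32}.$$

For $1\le k<h$, the members within $r_{k+1}/N$ of $\mathscr H_k$ contribute at most

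$$K\ell_k^{1/64}N\ell_k^{-3/4}\le KN/\ell_{k+1}\le KN/\ell_h .$$

Finally, the members of $\mathscr D\cap\mathscr H_h$ contribute at most $KN/\ell_h$, by (3.2).

Hence $\mu(\mathscr D)\le KN/\ell_h$, and $\tau_{\mathscr C}(M)\le KM/\log^{(h)}M$. □

The orders $M/\log^{(h)}M$ are distinct, and by Theorems 2.3 and 4.2 each is realized by $\mathscr C_{1,h}$. This proves (1.4).
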